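# Online Learning over Graphs: A Proof by Comparison with the Perceptron

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the harmonic-mean mistake bound of Herbster, Pontil and Wainer for online projection algorithms. It rests on one observation: on a mistake, the projection lands at least as close to the target as a suitably scaled perceptron step does. The argument covers cyclic and noncyclic updating together and also shows that the cyclic loop terminates. We then derive the guarantees for graphs in terms of the cut, the algebraic connectivity and the diameter.

## 1. Introduction

In online learning over a graph, a learner is shown one vertex at a time and must guess its label before the label is revealed. The vertices arrive in an arbitrary order, and performance is measured by the number of wrong guesses. Herbster, Pontil and Wainer (2005) proposed a family of projection algorithms for this problem. Their main result (Theorem 3.2 there) holds in any Hilbert space. It bounds the number of mistakes by the squared distance from the start vector to a target, times the harmonic mean of the squared norms of the misclassified patterns.

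We know of three approaches to such bounds. The original one goes through the lengths of the steps. The Pythagorean inequality for convex sets bounds the sum of their squares from above, and the Cauchy–Schwarz inequality bounds the step after each mistake from below. The cyclic case is only sketched there. Related projection arguments appear in (Herbster & Lever, 2009). The passive-aggressive analysis (Crammer et al., 2006) substitutes the closed form of the update into the squared distance to the target. That formula is for one constraint at a time, whereas noncyclic updating may impose many. Finally, in (Shalev-Shwartz & Singer, 2006) an elaborate update is analyzed by showing that it increases a dual objective at least as much as a simple update does.

The last idea is the closest to ours. We also compare with a simple update, but we compare distances to the target directly. What remains is the one-line perceptron calculation of Ridgway (1962), see (Block & Levin, 1970; Bauschke & Tung, 2026). The proof therefore needs no projection inequality for convex sets, no estimate of step lengths, no formula for the update and no duality. Its only tool is the orthogonal decomposition of a vector. The original proof is already brief, so the saving is mainly in what must be established beforehand.

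We fix the graph notation in Section 2. The theorem and its whole proof are in Section 3, which can be read on its own. In Section 4 we apply it to graphs.

## 2. The Hilbert Space of a Graph

Let $G=(V,E)$ be a connected undirected graph on $n\ge2$ vertices. Its Laplacian $\mathbf L$ acts by $(\mathbf L\mathbf g)_i=\sum_{j\sim i}(g_i-g_j)$ and has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. We write $\mathcal H(G)$ for the space of vectors in $\mathbb R^n$ whose entries sum to zero, with inner product $\langle\mathbf f,\mathbf g\rangle=\mathbf f^\top\mathbf L\mathbf g$. Thus

$$\|\mathbf g\|^2=\sum_{\{i,j\}\in E}(g_i-g_j)^2. \tag{1}$$

Let $\mathbf K$ be the pseudoinverse of $\mathbf L$. Its $p$-th column $\mathbf K_p$ lies in $\mathcal H(G)$ and satisfies

$$\mathbf L\mathbf K_p=\mathbf e_p-\tfrac1n\mathbf 1. \tag{2}$$

Hence $\langle\mathbf g,\mathbf K_p\rangle=g_p$ for $\mathbf g\in\mathcal H(G)$, and $\|\mathbf K_p\|^2=K_{pp}$. The vertex $p$ is presented to the learner as the pattern $\mathbf K_p$.

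## 3. Projection Algorithms

Let $\mathcal H$ be any real Hilbert space and let $(\mathbf x_1,y_1),\dots,(\mathbf x_\ell,y_\ell)\in\mathcal H\times\{-1,1\}$ be a sequence of examples. The *margin* of $\mathbf v\in\mathcal H$ on example $i$ is $m_i(\mathbf v):=y_i\langle\mathbf v,\mathbf x_i\rangle$. For $U\subseteq\{1,\dots,\ell\}$ put

$$\mathrm{hs}(U):=\{\mathbf v: m_i(\mathbf v)\ge1\ \text{for all } i\in U\},\qquad \mathrm{af}(U):=\{\mathbf v: m_i(\mathbf v)=1\ \text{for all } i\in U\}.$$

We write $P(\mathcal N;\mathbf w)$ for the point of $\mathcal N$ nearest to $\mathbf w$.

The algorithm below is Algorithm 2 of (Herbster et al., 2005). It has two switches, `cyclic` and `aggressive`, and the sets $U_t$ may be chosen by any strategy.

> Set $\mathbf w=\mathbf w_1$. For $t=1,\dots,\ell$:
>
> 1. Receive $\mathbf x_t$, predict $\mathrm{sign}\langle\mathbf w,\mathbf x_t\rangle$ and receive $y_t$. Choose $U_t\subseteq\{1,\dots,t\}$ with $t\in U_t$.
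> 2. If $m_t(\mathbf w)\le0$ or `aggressive`, replace $\mathbf w$ by $P(\mathrm{hs}(\{t\});\mathbf w)$ when `cyclic`, and by $P(\mathrm{af}(U_t);\mathbf w)$ otherwise.
> 3. If `cyclic`, then while some $i\in U_t$ has $m_i(\mathbf w)<0$, replace $\mathbf w$ by $P(\mathrm{hs}(\{i\});\mathbf w)$.
>
> *Algorithm 1: Online projections.*

Each projection is made *for* one example, namely $t$ in line 2 and $i$ in line 3. We call it a *correction* if the margin on that example was at most zero beforehand. Every mistake causes a correction in line 2, whatever the convention for $\mathrm{sign}(0)$.

**Theorem 3.1** (Herbster et al., 2005). *Let $M$ be the set of trials on which Algorithm 1 errs, starting from any $\mathbf w_1\in\mathcal H$. Let $\mathbf u\in\mathrm{hs}(\{1,\dots,\ell\})$ if updating is cyclic, and $\mathbf u\in\mathrm{af}(\{1,\dots,\ell\})$ if it is noncyclic. Then*

$$\sum_{t\in M}\|\mathbf x_t\|^{-2}\le\|\mathbf u-\mathbf w_1\|^2. \tag{3}$$

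*Equivalently, when $M\neq\emptyset$, we have $|M|\le\|\mathbf u-\mathbf w_1\|^2B$, where $B$ is the harmonic mean of $\{\|\mathbf x_t\|^2\}_{t\in M}$.*

*Proof.* No pattern is zero, since $m_i(\mathbf u)\ge1$. Consider any projection $\mathbf w\to\mathbf w'$, made for example $i$. Let $\mathbf z$ be the perceptron step $y_i\mathbf x_i/\|\mathbf x_i\|^2$ if the projection is a correction, and let $\mathbf z=\mathbf 0$ otherwise. We claim that

$$\|\mathbf u-\mathbf w'\|^2\;\le\;\|\mathbf u-(\mathbf w+\mathbf z)\|^2\;\le\;\|\mathbf u-\mathbf w\|^2-\|\mathbf z\|^2. \tag{4}$$

For the first inequality, let $S$ be the span of the finitely many patterns that constrain the projection, one of which is $\mathbf x_i$. The constraints involve only the component in $S$, so the projection leaves the component in $S^\perp$ unchanged. So does adding $\mathbf z$. It therefore suffices to compare components in $S$.

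- In the noncyclic case, $\mathbf w'$ and $\mathbf u$ both lie in $\mathrm{af}(U_t)$, so their components in $S$ are equal.
- In the cyclic case, $S$ is a line with coordinate $m_i$. If $m_i(\mathbf w)\ge1$, then $\mathbf w'=\mathbf w=\mathbf w+\mathbf z$. Otherwise $m_i(\mathbf w+\mathbf z)\le1=m_i(\mathbf w')\le m_i(\mathbf u)$.

In both cases $\mathbf w'$ is at least as close to $\mathbf u$ as $\mathbf w+\mathbf z$ is.

On expanding the square, the second inequality reads $\langle\mathbf u-\mathbf w,\mathbf z\rangle\ge\|\mathbf z\|^2$. This is trivial if $\mathbf z=\mathbf 0$. For a correction it says $m_i(\mathbf u)-m_i(\mathbf w)\ge1$, which is true.

By (4), the nonnegative quantity $\|\mathbf u-\mathbf w\|^2$ never increases, and each correction for example $i$ lowers it by at least $\|\mathbf x_i\|^{-2}$. It starts at $\|\mathbf u-\mathbf w_1\|^2$, and (3) follows. □

The proof charges every correction, including each pass through the loop in line 3. That loop therefore terminates, and the total number $C$ of corrections satisfies

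$$|M|\le C\le\|\mathbf u-\mathbf w_1\|^2\max_i\|\mathbf x_i\|^2. \tag{5}$$

The comparison also retains information that step lengths lose. For a correction, the middle term of (4) equals $\|\mathbf u-\mathbf w\|^2-\big(2m_i(\mathbf u)-2m_i(\mathbf w)-1\big)/\|\mathbf x_i\|^2$. Hence (3) sharpens to

$$\sum_{t\in M}\frac{2m_t(\mathbf u)-1}{\|\mathbf x_t\|^2}\le\|\mathbf u-\mathbf w_1\|^2 .$$

The left side can exceed the sum of the squared step lengths. For example, take $\mathcal H=\mathbb R$, $w_1=0$ and the single example $(1,1)$. The only step has length one, while the left side is $2u-1$ for any target $u\ge1$.

## 4. Application to Graphs

We now take $\mathcal H=\mathcal H(G)$ and bound the norms of the target and of the patterns. The next two results contain Theorems 4.1 and 4.2 of (Herbster et al., 2005). The proof of the first is the construction indicated in that paper.

Fix a labeling of $V$ with $n^+$ positive and $n^-$ negative vertices, both classes being nonempty. By symmetry we may assume $n^+\ge n^-$. Let $\partial$ be the number of edges between the two classes.

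**Theorem 4.1.** *Some $\mathbf u\in\mathcal H(G)$ has margin at least one at every vertex and satisfies*

$$\|\mathbf u\|^2=\partial\Big(\frac n{n^-}\Big)^2,\qquad \lambda_2\,n\frac{n^+}{n^-}\le\|\mathbf u\|^2\le\lambda_n\,n\frac{n^+}{n^-}.$$

*Proof.* Let $\mathbf u$ equal $1$ on the positive vertices and $-n^+/n^-$ on the negative ones. Its entries sum to zero and its margins are at least one. It changes by $n/n^-$ across each edge between the classes, so (1) gives the equality. Since $\mathbf u^\top\mathbf 1=0$ and $\mathbf u^\top\mathbf u=nn^+/n^-$, the inequalities are the Rayleigh quotient bounds. □

Let $d$ be the path distance in $G$, let $\rho_p=\max_q d(p,q)$ be the eccentricity of $p$, and let $D_G=\max_p\rho_p$ be the diameter. The original proof of the next theorem estimates the energy along a path by the power mean inequality. We use instead the standard fact that no edge of an electrical network carries more than the total current, see, e.g., (Lyons & Peres, 2016), and we include its proof. The resulting bound by the mean distance is not new, since it also follows from the relations between $\mathbf K$, effective resistance and path distance (Klein & Randić, 1993; Herbster & Pontil, 2006).

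**Theorem 4.2.** *For every vertex $p$,*

$$K_{pp}\le\frac1{\lambda_2}\qquad\text{and}\qquad K_{pp}\le\frac1n\sum_{q\in V}d(p,q)\le\rho_p .$$

*Proof.* A diagonal entry of the symmetric matrix $\mathbf K$ is at most its largest eigenvalue, which is $1/\lambda_2$.

For the second bound, let $\mathbf g=\mathbf K_p$, take an edge $\{i,j\}$ with $g_i>g_j$, and put $T=\{a:g_a\ge g_i\}$. When we sum (2) over $T$, the edges inside $T$ cancel and each edge leaving $T$ contributes a positive term. Thus

$$g_i-g_j\le\sum_{\substack{a\in T,\ b\notin T\\ a\sim b}}(g_a-g_b)=\sum_{a\in T}(\mathbf L\mathbf g)_a\le1 .$$

It follows that $g_p-g_q\le d(p,q)$ for every $q$. Now average over $q$, using $\sum_qg_q=0$ and $g_p=K_{pp}$. □

Together with (5), these theorems show that the cyclic algorithm started at $\mathbf w_1=\mathbf 0$ satisfies

$$|M|\le C\le\partial\Big(\frac n{n^-}\Big)^2\min\Big(\frac1{\lambda_2},\,D_G\Big) \tag{6}$$

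on every sequence of vertices carrying the given labels.

### 4.1. The Cost of Cyclic Updating

When the algorithm is not aggressive, every projection is a correction, so (6) bounds the total number of updates. This is remarked without proof in (Herbster et al., 2005). Since $\partial\le n^+n^-$, there are at most $n^2(n^+/n^-)D_G\le n^3D_G$ updates, and at most $n^2D_G$ when the two classes have equal size.
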